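# A sharp control condition for a hybrid algorithm with a moving anchor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second hybrid algorithm of Dong and Lu is a Halpern iteration whose anchor is moved by projections. We ask how small its parameters $\alpha_n$ may be. Assume that $0<\alpha_n\le b<1$ and $\alpha_{n+1}\le\alpha_n+K\alpha_n^2$, which holds for every nonincreasing sequence in $(0,1)$. We prove that, in an infinite-dimensional Hilbert space, the algorithm converges to the nearest fixed point for all nonexpansive mappings with fixed points and all starting points if and only if $\sum\alpha_n^2=\infty$. For $\alpha_n=(n+2)^{-\nu}$ with $1/2<\nu\le1$, where Halpern's iteration always converges, the projected iterates can circle forever at a positive distance from the fixed point set, already in $\mathbb R^3$.

**MSC:** 47H09; 47J25

**Keywords:** nonexpansive mapping; Halpern's iteration; hybrid algorithm; strong convergence; control condition

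## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $T:C\to C$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$. Its fixed point set $\mathrm{Fix}(T)$ is assumed nonempty, and $P_S$ stands for the metric projection onto $S$.

Two classical devices produce strong convergence to $q=P_{\mathrm{Fix}(T)}x_0$. The first is Halpern's iteration [1] with anchor $x_0$.

**Algorithm 1**
$$z_{n+1}=\alpha_nx_0+(1-\alpha_n)Tz_n.\tag{1}$$

By Wittmann's theorem [2], $z_n\to q$ whenever $\alpha_n$ decreases to $0$ and $\sum\alpha_n=\infty$. The second device is the hybrid projection method [3–5]. Building on work of Malitsky and Semenov [6], Dong and Lu [7] proposed two hybrid algorithms with an auxiliary sequence; related methods appear in [8, 9]. The second of them, process (10) of [7], reads as follows.

**Algorithm 2**
$$\begin{cases}x_0,z_0\in C,\\ z_{n+1}=\alpha_nx_n+(1-\alpha_n)Tz_n,\\ C_n=\{y\in C:\|z_{n+1}-y\|^2\le\alpha_n\|x_n-y\|^2+(1-\alpha_n)\|z_n-y\|^2\},\\ Q_n=\{y\in C:\langle x_n-y,x_n-x_0\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{2}$$

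Both sequences converge to $q$ when $\{\alpha_n\}\subset[a,b]\subset(\frac12,1)$ [7, Theorem 3.2].

The update of $z_n$ in (2) is (1) with the anchor $x_0$ replaced by $x_n$, a point that is never farther from $q$ than $x_0$ is. Does Algorithm 2 therefore converge for Halpern's parameters? Earlier results suggest that it should. In the hybrid Halpern method of Martinez-Yanes and Xu [10], the projections leave $\alpha_n\to0$ as the only requirement. For anchored extragradient methods, a controlled motion of the anchor preserves the optimal rate [11]. We have not found the question for (2) in the literature.

The answer is negative. We consider parameters satisfying
$$0<\alpha_n\le b<1,\qquad \alpha_{n+1}\le\alpha_n+K\alpha_n^2\quad(n\ge0)\tag{3}$$
for some constants $b$ and $K\ge0$. This class contains all nonincreasing sequences in $(0,1)$ and all sequences in a compact subinterval of $(0,1)$. Within it, the exact condition for convergence for all data is
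$$\sum_n\alpha_n^2=\infty .$$
It is sufficient in every Hilbert space (Theorem 3.1). It is necessary in every infinite-dimensional one, even for weak convergence to $q$ with $C=H$ and $x_0=z_0$ (Theorem 4.1). Thus $\alpha_n=(n+2)^{-\nu}$, $\nu>0$, is admissible for (2) exactly when $\nu\le\frac12$, whereas (1) allows $\nu\le1$. For $\frac12<\nu\le1$, the sequence $\{x_n\}$ can diverge in $\mathbb R^3$ (Theorem 4.2).

Necessity is the main part of the work. The method of prescribing an orbit and then extending the mapping goes back to Genel and Lindenstrauss [12]. Bauschke and Tung [13] obtained such orbits for Picard iteration by sampling a curve with Gaussian inner products at square-summable steps. We use the same curve and its derivatives. The additional difficulty is that two coupled sequences must satisfy the projection rule in (2) exactly, for a prescribed $\{\alpha_n\}$.

Section 2 collects lemmas, Section 3 proves convergence, and Section 4 contains the counterexamples.

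## 2 Preliminaries

We write $\omega_w(x_n)$ for the set of weak subsequential limits of $\{x_n\}$, and $t^+=\max\{t,0\}$.

**Lemma 2.1** (Demiclosedness [14]) *If $y_n\in C$ converges weakly to $y$ and $\|y_n-Ty_n\|\to0$, then $Ty=y$.*

**Lemma 2.2** (Kirszbraun–Valentine [15]) *A nonexpansive mapping from any subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next lemma follows by iterating its hypothesis.

**Lemma 2.3** *Let $c_j\in[0,1]$ and $|a_{j+1}|\le(1-c_j)|a_j|+c_j\epsilon$ for $N\le j\le n$. Then $|a_{n+1}|\le\max\{|a_N|,\epsilon\}$. If the hypothesis holds for all $j\ge N$ and $\sum c_j=\infty$, then $\limsup|a_j|\le\epsilon$.*

For $\alpha_n\in(0,1)$, expanding $\|z_{n+1}-y\|^2$ gives
$$C_n=\{y\in C:\|Tz_n-y\|^2\le\|z_n-y\|^2+\alpha_n\|x_n-Tz_n\|^2\}.\tag{4}$$
We use the notation
$$\beta_n=\frac{\alpha_n}{1-\alpha_n},\qquad g_n=\frac{Tz_n-z_n}{\beta_n},\qquad V_n=\frac{\|g_n\|^2-(1-\alpha_n)\|g_n+x_n-z_n\|^2}{2}.$$
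Every fixed point $u$ satisfies $\|z_n+\beta_ng_n-u\|\le\|z_n-u\|$, hence $\langle g_n,u-z_n\rangle\ge0$. Therefore
$$\|g_n\|\operatorname{dist}(x_n,\mathrm{Fix}(T))\ge\langle g_n,z_n-x_n\rangle.\tag{5}$$

Step $n$ of (2) involves $T$ only through the vector $Tz_n$. The following lemma holds for any choice of that vector.

**Lemma 2.4** *Let $C=H$ and $x_n\ne x_0$. Then*
$$z_{n+1}=z_n+\alpha_n(g_n+x_n-z_n),\qquad C_n=\{y:\langle g_n,y-x_n\rangle\ge V_n\}.\tag{6}$$
*Write $g_n=D_n+\gamma_n(x_n-x_0)$ with $D_n\perp x_n-x_0$. If $D_n\ne0$ and $t_n=V_n^+/\|D_n\|^2$ satisfies $t_n\gamma_n\le1$, then $x_{n+1}=x_n+t_nD_n$.*

*Proof* Substituting $Tz_n=z_n+\beta_ng_n$ in (2) and (4) gives (6). If $V_n\le0$, then $x_n=P_{Q_n}x_0$ belongs to $C_n$, so $x_{n+1}=x_n$. Otherwise $y=x_n+t_nD_n$ lies on the boundaries of both half-spaces, and
$$y-x_0=(1-t_n\gamma_n)(x_n-x_0)+t_ng_n$$
is a nonnegative combination of their inward normals. Hence $y=P_{C_n\cap Q_n}x_0$. □

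The last lemma disposes of an arbitrary initial segment of $\{\alpha_n\}$.

**Lemma 2.5** *Let $\alpha_n\in(0,1)$ and $\alpha_n\to0$. For each large $N$ there are numbers $R,\bar v,\bar\rho$, with $R\to\infty$ and $\bar v,\bar\rho\to1$ as $N\to\infty$, that have the following property. Given $\bar z\in H$ and orthonormal vectors $e,f$, one can prescribe $Tz_0,\dots,Tz_{N-1}$ so that:*

(i) *Algorithm 2 with $C=H$ and $x_0=z_0=\bar z-Re$ gives $z_N=\bar z$ and $x_N=\bar z-\bar ve+\bar\rho f$;*

(ii) *every nonexpansive mapping whose domain and range lie in the ball of radius $1/20$ about $\bar z$ has a nonexpansive extension to $H$ taking these prescribed values.*

*Proof* Assume $\bar z=0$. First run (2) with $Tz=z/3$ and $x_0=z_0=-e$. Then $x_n=-r_ne$ and $z_n=-s_ne$. With $c_n=r_n/s_n-\frac13$, formulas (2) and (4) give
$$s_{n+1}=s_n\left(\tfrac13+\alpha_nc_n\right),\qquad r_{n+1}=\min\left\{r_n,\ s_n\left(\tfrac23+\tfrac34\alpha_nc_n^2\right)\right\}.$$
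Since $c-\frac13\le\frac34c^2\le2c$ on $[\frac23,\frac53]$, induction yields $0<s_n\le r_n\le2s_n$. Consequently $s_{n+1}/s_n\to\frac13$ and $r_n/s_n\to2$.

Multiply this orbit by $R=1/r_{N-2}$ and keep $Tz_n=z_n/3$ for $n\le N-3$. As $N\to\infty$, we have $R\to\infty$ and
$$x_{N-2}=-e,\qquad z_{N-2}\to-\tfrac12e,\qquad \min_{n\le N-3}\|z_n\|\ge\tfrac12Rr_{N-3}\to\tfrac32 .$$
Let $y^*=-\frac1{10}e-(\sqrt{1.19}-1)f$, so that $0.13<\|y^*\|<0.14$. Prescribe $Tz_{N-2}=y^*$ and then $Tz_{N-1}=-\beta_{N-1}x_{N-1}$. The latter gives $z_N=0$.

These two steps take place in the plane spanned by $e$ and $f$. The boundary of $Q_{N-2}$ is the line $\{-e+tf:t\in\mathbb R\}$. By (4), $C_{N-2}$ tends to $\{y:\|y-y^*\|\le\|y+e/2\|\}$, which cuts this line transversally in a ray $t\le-t^*$ with $t^*>0$. So Lemma 2.4 applies, with $t_{N-2}\gamma_{N-2}=O(1/R)$, and
$$x_{N-1}\to-e-t^*f,\qquad z_{N-1}\to y^*,\qquad Tz_{N-1}\to0.$$
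The boundary of $Q_{N-1}$ tends to the same line. The set $C_{N-1}$ tends to $\{y:\|y\|\le\|y-y^*\|\}$, which cuts the line transversally in the ray $t\ge1$. In the same way we get $x_N\to-e+f$. This proves (i).

For large $N$, the norms just computed give $\|Tz_m\|+\|Tz_n\|\le\|z_m\|-\|z_n\|$ whenever $m<n$ and $n\in\{N-2,N-1\}$. Hence the prescription is nonexpansive. They also give $\|Tz_n\|+\frac1{10}\le\|z_n\|$ for all $n<N$. Thus $\|Tz_n-y'\|\le\|z_n-y\|$ whenever $\|y\|,\|y'\|\le\frac1{20}$, and (ii) follows from Lemma 2.2. □

## 3 Convergence of the algorithm

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. If (3) holds and $\sum\alpha_n^2=\infty$, then the sequences $\{x_n\}$ and $\{z_n\}$ of Algorithm 2 converge strongly to $q=P_{\mathrm{Fix}(T)}x_0$.*

*Proof* The beginning is standard [5, 7]. By (4), $C_n$ is closed and convex and contains $\mathrm{Fix}(T)$. If $\mathrm{Fix}(T)\subset Q_n$, then $x_{n+1}$ is defined, and the variational characterization of the projection gives $C_n\cap Q_n\subset Q_{n+1}$. So $\mathrm{Fix}(T)\subset Q_n$ for all $n$. Put $d_n=\|x_{n+1}-x_n\|$. From $x_{n+1},q\in Q_n$ we obtain
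$$d_n^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2,\qquad \|x_n-q\|^2\le\|q-x_0\|^2-\|x_n-x_0\|^2.\tag{7}$$
Thus $\|x_n-x_0\|$ is nondecreasing and bounded, and $\sum d_n^2<\infty$. The sequence $\{z_n\}$ is bounded because
$$\|z_{n+1}-q\|\le(1-\alpha_n)\|z_n-q\|+\alpha_n\|x_n-q\|.\tag{8}$$

Let $a_n=\|x_n-z_n\|$. We claim that $\liminf a_n=0$. Since $x_{n+1}\in C_n$,
$$a_{n+1}^2\le\alpha_nd_n^2+(1-\alpha_n)(a_n+d_n)^2\le\left(\sqrt{1-\alpha_n}\,a_n+d_n\right)^2.$$
Suppose that $a_n\ge c>0$ for $n\ge n_0$. Then $a_{n+1}\le a_n\exp(-\alpha_n/2+d_n/c)$ for these $n$. By (3), the numbers $\psi_n=\alpha_na_n^{2K+2}$ satisfy
$$\psi_{n+1}\le\psi_n\exp\bigl(-\alpha_n+(2K+2)d_n/c\bigr)\le\psi_n\left(1-\tfrac12\alpha_n+Md_n\right)$$
for some constant $M$. Summing, we get
$$\tfrac12\sum_{n=n_0}^m\psi_n\alpha_n\le\psi_{n_0}+M\sum_{n=n_0}^m\psi_nd_n .$$
The ratio $\psi_n/\alpha_n$ lies between two positive constants. So the Cauchy–Schwarz inequality gives $\sum\alpha_n^2<\infty$, a contradiction. This proves the claim.

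Taking $y=x_{n+1}$ in (4) gives $(1-\sqrt b)\|x_n-Tz_n\|\le a_n+2d_n$. As $\|Tz_n-Tx_n\|\le a_n$, it follows that $\liminf\|x_n-Tx_n\|=0$. By Lemma 2.1, $\omega_w(x_n)$ contains a fixed point, and so $\lim\|x_n-x_0\|\ge\|q-x_0\|$. Now (7) gives $x_n\to q$. Since $\sum\alpha_n=\infty$, (8) and Lemma 2.3 give $z_n\to q$. □

## 4 Counterexamples

In both examples, $x_n$ travels with square-summable steps close to a large sphere centered at $x_0$. Meanwhile $z_n$ makes a much smaller motion near a fixed point. This small motion turns the half-spaces $C_n$, so that they keep pushing $x_n$ sideways.

**Theorem 4.1** *Let $H$ be infinite-dimensional. Suppose that (3) holds and $\sum\alpha_n^2<\infty$. Then there are a nonexpansive $T:H\to H$ with $\mathrm{Fix}(T)\ne\emptyset$ and a point $x_0=z_0$ such that Algorithm 2 with $C=H$ satisfies*
$$\liminf_{n\to\infty}\operatorname{dist}(x_n,\mathrm{Fix}(T))>0,\qquad P_{\mathrm{Fix}(T)}x_0\notin\omega_w(x_n)\cup\omega_w(z_n).$$

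*Proof* **Step 1: a curve.** Fix a unit vector $e$ and let $E=e^\perp$. Translating a Gaussian in $L^2(\mathbb R)$ and embedding this space in $E$, we obtain a smooth curve $Y:\mathbb R\to E$ with
$$\langle Y^{(i)}(s),Y^{(j)}(t)\rangle=(-1)^i\Gamma^{(i+j)}(t-s),\qquad\Gamma(s)=\exp(-s^2/2).\tag{9}$$
Put $X=Y'$ and $Z=Y+X$. At each point, consecutive derivatives of $Y$ are orthogonal, and
$$\|X\|^2=1,\quad\|X'\|^2=3,\quad\|X''\|^2=15,\quad\langle X,X''\rangle=-3,\quad\|Z\|^2=2,\quad\langle X',Z\rangle=-1.$$
Define
$$k(s)=\langle X'(t),Z(t+s)-Z(t)\rangle=1+(-1+3s+s^2-s^3)\Gamma(s).$$
Then
$$k(s)>0\ \text{ and }\ k(s)+k(-s)>0\quad(s>0),\qquad\lim_{|s|\to\infty}k(s)=1.\tag{10}$$
Indeed, $k(s)+k(-s)=2-2(1-s^2)\Gamma(s)$. Also, $1/\Gamma(s)\ge1+s^2/2+s^4/8$ gives, for $s>0$,
$$\frac{k(s)}{\Gamma(s)}\ge\frac s8\bigl((s+1)(s^2-9s+21)+3\bigr)>0.$$

**Step 2: the recursion.** Let $\varepsilon>0$ be small. In this proof, the constants in $O(\cdot)$ and the required smallness of $\varepsilon$ depend only on $K$. Choose $N$ in Lemma 2.5 so large that
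$$\sup_{n\ge N}\alpha_n\le\varepsilon^3,\qquad\sum_{n\ge N}\alpha_n^2\le\varepsilon^2,\qquad R\ge\varepsilon^{-2},\qquad|\bar v-1|,\ |\bar\rho-1|\le\varepsilon.$$
For $n\ge N$ put $\tau_n=\alpha_n/\varepsilon\le\varepsilon^2$ and $\theta_n=\sum_{j=N}^{n-1}\tau_j$. Write $X_n=X(\theta_n)$, and similarly for the other curves. Let
$$W_n=(X_{n+1}-X_n)/\tau_n=X_n'+O(\varepsilon^2).$$

Take $\bar z=\varepsilon Z_N$. Choose $\rho_N=1+O(\varepsilon)$ with $\|\rho_NX_N-\bar z\|=\bar\rho$, and apply Lemma 2.5 with $f=(\rho_NX_N-\bar z)/\bar\rho$. For $n=N$ and $v_N=\bar v$ we then have
$$x_n=-v_ne+\rho_nX_n,\qquad z_n\in E.\tag{11}$$
We shall choose $Tz_n$ so that this form persists.

Given (11), we have $x_n-x_0=(R-v_n)(e+\eta_n)$, where $\eta_n=(\rho_nX_n-\bar z)/(R-v_n)\in E$. For a real number $p_n$ still to be chosen, set
$$U_n=p_nX_n+(\rho_n+\tau_np_n)W_n,\qquad D_n=U_n-\langle U_n,\eta_n\rangle e,\qquad\delta_n=v_n+\langle U_n,\eta_n\rangle,$$
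$$g_n=D_n+\delta_n(e+\eta_n)=v_ne+U_n+\delta_n\eta_n,\qquad Tz_n=z_n+\beta_ng_n.$$
Note that $D_n\perp x_n-x_0$. We require $p_n$ to solve
$$\|g_n\|^2-(1-\alpha_n)\|g_n+x_n-z_n\|^2=2\tau_n\|D_n\|^2.\tag{12}$$
Provided $D_n\ne0$ and $\tau_n\delta_n/(R-v_n)\le1$, Lemma 2.4 then gives $x_{n+1}=x_n+\tau_nD_n$. Also $g_n+x_n\in E$. Hence (11) holds for $n+1$, with
$$\rho_{n+1}=\rho_n+\tau_np_n,\qquad v_{n+1}=v_n+\tau_n\langle U_n,\eta_n\rangle.$$

Let $\sigma_n\in\mathbb R^{14}$ list $\rho_n,v_n,\alpha_n,\tau_n$ and the ten inner products of $X_n,W_n,z_n,\eta_n$. Then (12) is a fixed polynomial equation in $(p_n,\sigma_n)$. Let $\sigma^*$ consist of $1,1,0,0$ and the inner products of $X,X',0,0$. When all entries except $\rho$ equal those of $\sigma^*$, the equation reduces to $1-\rho^2-2\rho p=0$. The implicit function theorem therefore provides a smooth solution $p=\Phi(\sigma)$ on a fixed closed ball about $\sigma^*$, with $\Phi(\sigma^*)=0$. We take $p_n=\Phi(\sigma_n)$.

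**Step 3: the recursion continues forever.** Suppose that
$$|\rho_j-1|\le\sqrt\varepsilon,\qquad|v_j-1|\le2\varepsilon,\qquad\|z_j\|\le3\varepsilon\tag{13}$$
for $N\le j\le n$, as is true for $n=N$. Then $\eta_j=O(\varepsilon^2)$, the point $\sigma_j$ lies in the domain of $\Phi$, and
$$p_j=\frac{1-\rho_j^2}{2\rho_j}+O(\varepsilon).$$
In particular $D_j=X'_j+O(\sqrt\varepsilon)$, and the two provisos of Step 2 hold. We now check (13) for $n+1$.

First, $|\rho_{j+1}-1|\le(1-\tau_j/2)|\rho_j-1|+O(\varepsilon\tau_j)$. By Lemma 2.3, $\rho_{j+1}=1+O(\varepsilon)$ and $p_j=O(\varepsilon)$ for $j\le n$.

Second, orthogonality gives
$$\|x_{n+1}-x_0\|^2-\|x_N-x_0\|^2=\sum_{j=N}^n\|x_{j+1}-x_j\|^2=O(1).\tag{14}$$
The components in $E$ are bounded, so $(R-v_{n+1})^2-(R-v_N)^2=O(1)$. Since $v_{n+1}=O(1)$, this yields $v_{n+1}=v_N+O(1/R)=v_N+O(\varepsilon^2)$.

Third, put $r_j=z_j/\varepsilon-Z_j$. Then $r_N=0$, and (6) gives $r_{j+1}=(1-\alpha_j)r_j+\tau_j(A_j+O(\varepsilon^2))$, where
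$$A_j=-\varepsilon Y_j+(\rho_j+p_j-1-\varepsilon)X_j+(\rho_{j+1}-1)X_j'.$$
Hence $r_{n+1}=\sum_{j=N}^n\pi_j\tau_j(A_j+O(\varepsilon^2))$, where $\pi_j=\prod_{l=j+1}^n(1-\alpha_l)\le1$ and $\sum_j\pi_j\tau_j\le1/\varepsilon$. By (9), $\langle A_j,A_l\rangle=O(\varepsilon^2\exp(-|\theta_j-\theta_l|))$. Therefore
$$\Bigl\|\sum_j\pi_j\tau_jA_j\Bigr\|^2\le O(\varepsilon^2)\sum_j\pi_j\tau_j\sum_l\tau_l\exp(-|\theta_j-\theta_l|)=O(\varepsilon),$$
since the inner sum is $O(1)$ by comparison with an integral. So $r_{n+1}=O(\sqrt\varepsilon)$, and (13) holds for $n+1$.

The sequences are thus defined for all $n\ge N$, and
$$x_n=-e+X_n+O(\varepsilon),\qquad z_n=\varepsilon\bigl(Z_n+O(\sqrt\varepsilon)\bigr),\qquad g_n=e+X_n'+O(\varepsilon).\tag{15}$$

**Step 4: increments of $g_n$.** Put $\ell_n=\varepsilon\tau_n+|\tau_{n+1}-\tau_n|$. By (3), $\tau_{n+1}\le2\tau_n$. From $n$ to $n+1$, the vectors $X_n,W_n$ change by $O(\tau_n)$, while $\rho_n,v_n,z_n,\eta_n$ change by $O(\varepsilon\tau_n)$. Moreover $z_n,\eta_n=O(\varepsilon)$, and the inner products among $X_n,W_n$ are smooth functions of $\tau_n$ alone. Hence $\sigma_n$, and with it $p_n$ and $\delta_n$, changes by $O(\ell_n)$. The vector
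$$W_n-X_n'=\int_0^1\bigl(X'(\theta_n+t\tau_n)-X'(\theta_n)\bigr)\,dt$$
changes by $O(\tau_n^2+|\tau_{n+1}-\tau_n|)$. So every term of
$$g_n-X_n'=v_ne+p_nX_n+(\rho_{n+1}-1)W_n+(W_n-X_n')+\delta_n\eta_n$$
changes by $O(\ell_n)$.

By (3), $|\tau_{j+1}-\tau_j|\le\tau_j-\tau_{j+1}+2K\alpha_j\tau_j$. For $N\le m<n$ and $s=\theta_n-\theta_m$, summation now gives
$$g_n-g_m=X_n'-X_m'+O(\varepsilon s+|\tau_m-\tau_n|).\tag{16}$$
Condition (3) also gives $\alpha_n\le\alpha_m\exp(K\varepsilon s)$, whence
$$\beta_n\le\beta_m\exp(2K\varepsilon s).\tag{17}$$

**Step 5: nonexpansiveness.** With $m,n,s$ as above, put $h=\beta_mg_m-\beta_ng_n$. The inequality $\|Tz_n-Tz_m\|\le\|z_n-z_m\|$, which also shows that $T$ is well defined on the orbit, is equivalent to
$$2\langle h,z_n-z_m\rangle\ge\|h\|^2.\tag{18}$$

Suppose first that $s\le1$. Put $\Delta=(\beta_m-\beta_n)^+$ and $\Lambda=\beta_ns$. By (17), $\beta_m-\beta_n=\Delta+O(\varepsilon\Lambda)$. Also $\beta_n|\tau_m-\tau_n|\le2\varepsilon^2|\beta_m-\beta_n|$. Writing $h=(\beta_m-\beta_n)g_m-\beta_n(g_n-g_m)$ and using (15) and (16), we obtain
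$$h=\Delta(e+X_m')-\Lambda X_m''+O\bigl((s+\varepsilon)(\Delta+\Lambda)\bigr).$$
By (6) and (15), $z_n-z_m=\varepsilon s\,(X_m+X_m'+O(s+\varepsilon))$. Hence
$$2\langle h,z_n-z_m\rangle=\varepsilon s(\Delta+\Lambda)\bigl(6+O(s+\varepsilon)\bigr).$$
On the other hand, $s\ge\tau_m$ gives $\Delta\le\varepsilon s(1+O(\varepsilon))$, and $\Lambda\le2\varepsilon^3s$. Thus
$$\|h\|^2=4\Delta^2+15\Lambda^2+O\bigl((s+\varepsilon)(\Delta+\Lambda)^2\bigr)\le\varepsilon s(\Delta+\Lambda)\bigl(4+O(s+\varepsilon)\bigr).$$
So there is $s_0>0$, depending only on $K$, such that (18) holds for $s\le s_0$ and all small $\varepsilon$.

Now let $s\ge s_0$. By (15),
$$\langle h,z_n-z_m\rangle=\varepsilon\bigl(\beta_mk(s)+\beta_nk(-s)+O(\sqrt\varepsilon)(\beta_m+\beta_n)\bigr).$$
Choose $s_1\ge s_0$ with $k(\pm s)\ge\frac12$ for $s\ge s_1$. By (10), the function $k(s)+rk(-s)$ has a positive minimum over $(s,r)\in[s_0,s_1]\times[0,1]$. By (17), $\beta_n/\beta_m\le1+O(\varepsilon)$ when $s\le s_1$. In both ranges of $s$ we get $\langle h,z_n-z_m\rangle\ge c\varepsilon(\beta_m+\beta_n)$, with $c>0$ depending only on $K$. Since $\|h\|^2=O(\varepsilon^3(\beta_m+\beta_n))$, (18) follows.

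**Step 6: conclusion.** Let $u=-\frac\varepsilon2e$ and set $Tu=u$. By (15),
$$2\langle g_n,u-z_n\rangle=\varepsilon+O(\varepsilon^{3/2})\ge\beta_n\|g_n\|^2,$$
that is, $\|Tz_n-u\|\le\|z_n-u\|$. The points $u$, $z_n$ and $Tz_n$, $n\ge N$, lie within $O(\varepsilon)$ of $\bar z$. Lemma 2.5(ii) yields a nonexpansive $T:H\to H$ that fixes $u$ and generates our sequences.

By (5) and (15), $\operatorname{dist}(x_n,\mathrm{Fix}(T))\ge\frac13$ for $n\ge N$. Let $q=P_{\mathrm{Fix}(T)}x_0$. Since $q\in Q_n$, we have $\frac19\le\|x_n-q\|^2\le\langle x_n-q,x_0-q\rangle$, so $q\notin\omega_w(x_n)$. Finally,
$$\|x_0-q\|^2\le\|x_0-u\|^2=(R-\varepsilon/2)^2+2\varepsilon^2<R^2=\operatorname{dist}(x_0,E)^2 .$$
Thus $q\notin E$, whereas $\omega_w(z_n)\subset E$. □

Under a two-sided version of (3) and a slightly stronger summability assumption, three dimensions suffice for the divergence of $\{x_n\}$.

**Theorem 4.2** *Let $\alpha_n\in(0,1)$ satisfy*
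$$\alpha_n\to0,\qquad|\alpha_{n+1}-\alpha_n|\le K\alpha_n^2,\qquad\sum\alpha_n^2\log^4(1/\alpha_n)<\infty.$$
*Then there are a nonexpansive $T:\mathbb R^3\to\mathbb R^3$ with $\mathrm{Fix}(T)\ne\emptyset$ and a point $x_0=z_0$ such that the sequence $\{x_n\}$ of Algorithm 2 with $C=\mathbb R^3$ does not converge and $\liminf\operatorname{dist}(x_n,\mathrm{Fix}(T))>0$. This applies to $\alpha_n=(n+2)^{-\nu}$ for every $\nu\in(\frac12,1]$.*

*Proof* **Step 1: the mapping.** Write $\mathbb R^3=\mathbb Re\oplus\mathbb C$, with the real inner product on $\mathbb C$, and let $\phi(w)=\exp(-1/w)$. For $z=-we+\zeta$ with $w>0$, put
$$G(z)=\frac{2(i-1)\zeta}{w^2}.$$
On $\Omega=\{z:0<w\le\frac1{40},\ |G(z)|\le2\}$ define
$$Tz=z+\phi(w)\bigl(e+G(z)\bigr).$$

To see that $T$ is nonexpansive, take $z,\tilde z\in\Omega$ with $w\ge\tilde w$. Put $\mu=2\phi'(w)$, $A=\phi(w)-\phi(\tilde w)$ and $B=\mu|\zeta-\tilde\zeta|$. The function $\phi$ is convex on $(0,\frac12]$, and $\phi'(w)=\phi(w)/w^2$. Hence $w-\tilde w\ge2A/\mu$ and $0\le(\phi'(w)-\phi'(\tilde w))\tilde w^2\le A$. It follows that
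$$h:=(Tz-z)-(T\tilde z-\tilde z)=Ae+(i-1)\mu(\zeta-\tilde\zeta)+y,\qquad y\in\mathbb C,\quad|y|\le2A.$$
Therefore
$$\mu\langle h,\tilde z-z\rangle\ge2A^2+B^2-2AB\ge\tfrac13(A^2+B^2),\qquad\|h\|^2\le7(A^2+B^2).$$
Since $\mu<2/21$, we get $2\langle h,\tilde z-z\rangle\ge\|h\|^2$, as required.

For large $N$, let $\bar z\in\Omega$ be determined by $\phi(w)=\beta_N$ and $G(\bar z)=i$. Then $\bar z\to0$ as $N\to\infty$, and $\Omega\cup T(\Omega)$ lies within $1/20$ of $\bar z$. Apply Lemma 2.5 with $f=1\in\mathbb C$ to extend $T$ to $\mathbb R^3$. By continuity, $T0=0$.

**Step 2: the recursions.** For $n\ge N$, as long as $z_n\in\Omega$, write
$$z_n=-w_ne+\zeta_n,\quad x_n=-v_ne+\xi_n,\quad G_n=G(z_n),\quad\lambda_n=\frac{\phi(w_n)}{\beta_n},\quad\tau_n=\frac{2\alpha_n}{w_n^2}.$$
Then $g_n=\lambda_n(e+G_n)$. Put
$$\Theta_n=|\lambda_n-1|+|v_n-1|+\bigl||\xi_n|-1\bigr|+|G_n-i\xi_n|.$$
Below, $o(\cdot)$ refers to $N\to\infty$, uniformly in the other indices. Thus $\Theta_N=o(1)$.

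Fix a small $\eta>0$, on which the constants in $O(\cdot)$ will not depend. Suppose that $z_j\in\Omega$ and $\Theta_j\le\eta$ for $N\le j\le n$. We shall show that $z_{n+1}\in\Omega$ and $\Theta_{n+1}=o(1)$. For large $N$, both statements then hold for all $n$ by induction.

For $N\le j\le n$ we have $1/w_j=\log(1/\alpha_j)+O(1)$. Hence $w_j=o(1)$, $\alpha_j=o(\tau_j)$ and $\sum_j\tau_j^2=o(1)$. By (6),
$$w_{j+1}=w_j+\alpha_j(v_j-w_j-\lambda_j),\qquad\zeta_{j+1}=\zeta_j+\alpha_j(\xi_j-\zeta_j+\lambda_jG_j).$$
Both $w_{j+1}/w_j$ and $\beta_{j+1}/\beta_j$ equal $1+o(\tau_j)$, so
$$\begin{aligned}\lambda_{j+1}&=\lambda_j+\tfrac12\tau_j\lambda_j(v_j-\lambda_j)+o(\tau_j),\\ G_{j+1}&=G_j+\tau_j(i-1)(\xi_j+\lambda_jG_j)+o(\tau_j).\end{aligned}\tag{19}$$
In particular $z_{n+1}\in\Omega$, and $g_{j+1}-g_j=\tau_j(-2\xi_j+O(\eta))$.

The direction of $x_j-x_0$ is $e+o(1)$. So Lemma 2.4 applies, with $D_j=\lambda_jG_j+o(1)$, $\gamma_j=O(1/R)$ and $t_j=O(V_j^+)$.

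**Step 3: the projection steps stay small.** We have
$$V_j=-\langle g_j,x_j\rangle-\tfrac12\|x_j\|^2+S_j,\tag{20}$$
where $S_j=\frac12\alpha_j\|g_j+x_j-z_j\|^2+\langle g_j+x_j,z_j\rangle-\frac12\|z_j\|^2$. Here $S_j=o(1)$ and $S_{j+1}-S_j=o(\tau_j+t_j)$. Thus $V_N=o(1)$, $V_j=O(\eta)$, and
$$V_{j+1}-V_j=-\langle g_{j+1}-g_j,x_{j+1}\rangle-t_j\langle g_j+x_j,D_j\rangle-\tfrac12t_j^2\|D_j\|^2+o(\tau_j+t_j).$$
Since $t_j\langle g_j,D_j\rangle=V_j^+$ and $\langle x_j,D_j\rangle=O(\eta)$, this gives
$$V_{j+1}=V_j-(1+O(\eta))V_j^++(2+O(\eta))\tau_j.$$
For small $\eta$ we deduce that $|V_{j+1}|\le\frac12V_j+3\tau_j$ if $V_j>0$, and $V_j\le V_{j+1}\le3\tau_j$ if $V_j\le0$. Hence $V_j=o(1)$ for $j\le n+1$. In both cases $V_{j+1}^+\le\frac12V_j^++3\tau_j$, so $\sum_jt_j^2=o(1)$. The argument used with (14) now gives $v_j=1+o(1)$ for $j\le n+1$.

**Step 4: closing the induction.** We apply Lemma 2.3 three times, each time obtaining an estimate for $j\le n+1$.

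First, (19) gives $\lambda_{j+1}-1=(1-\frac12\tau_j\lambda_j)(\lambda_j-1)+o(\tau_j)$. So $\lambda_j=1+o(1)$.

Second, (20) now reads $2\langle G_j,\xi_j\rangle=1-|\xi_j|^2+o(1)$. Since $\xi_{j+1}=\xi_j+t_j(G_j+o(1))$,
$$|\xi_{j+1}|^2-1=(1-t_j)(|\xi_j|^2-1)+o(t_j).$$
So $|\xi_j|=1+o(1)$ and $\langle G_j,\xi_j\rangle=o(1)$. As $|G_j-i\xi_j|\le\eta+o(1)$, it follows that $G_j=i|G_j|\xi_j+o(1)$.

Third, substituting this in (19) gives
$$|G_{j+1}|-1=(1-\tau_j)(|G_j|-1)+o(\tau_j).$$
So $|G_j|=1+o(1)$, and $\Theta_{n+1}=o(1)$.

**Step 5: conclusion.** By (19), $G_{n+1}=G_n(1+2i\tau_n+o(\tau_n))$. Fix $N$ so large that, for all $n\ge N$, we have $\Theta_n\le\frac1{100}$ and the argument of $G_n$ increases at step $n$ by an amount between $\tau_n$ and $3\tau_n$.

The assumptions $\alpha_n\to0$ and $\alpha_{n+1}\ge\alpha_n(1-K\alpha_n)$ force $\sum\alpha_n=\infty$. So $\sum\tau_n=\infty$, while $\tau_n\to0$. Therefore $G_n$, and with it $\xi_n$, winds around the origin infinitely often while staying near the unit circle. Thus $\{x_n\}$ does not converge. Finally, (5) gives $\operatorname{dist}(x_n,\mathrm{Fix}(T))\ge\frac12$ for $n\ge N$. □

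**Remark 4.3** The equivalence in Theorems 3.1 and 4.1 is proved under (3) and in infinite dimension. We have not determined the exact condition for sequences violating (3). In finite dimension, a logarithmic gap remains between Theorems 3.1 and 4.2, and our examples do not cover the line or the plane.

## References

1. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
2. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
3. Haugazeau, Y: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
4. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
5. Nakajo, K, Takahashi, W: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. **279**, 372-379 (2003)
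6. Malitsky, YV, Semenov, VV: A hybrid method without extrapolation step for solving variational inequality problems. J. Glob. Optim. **61**, 193-202 (2015)
7. Dong, QL, Lu, YY: A new hybrid algorithm for a nonexpansive mapping. Fixed Point Theory Appl. **2015**, 37 (2015)
8. Dong, QL, He, S, Cho, YJ: A new hybrid algorithm and its numerical realization for two nonexpansive mappings. Fixed Point Theory Appl. **2015**, 150 (2015)
9. Gao, XH, Ma, LR: A new hybrid algorithm and its numerical realization for a quasi-nonexpansive mapping. Commun. Math. Res. **33**, 340-346 (2017)
10. Martinez-Yanes, C, Xu, HK: Strong convergence of the CQ method for fixed point iteration processes. Nonlinear Anal. **64**, 2400-2411 (2006)
11. Alcala, JK, Chow, YT, Sunkula, M: Moving anchor extragradient methods for smooth structured minimax problems. arXiv:2308.12359 (2023)
12. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
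13. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
14. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
15. Valentine, FA: A Lipschitz condition preserving extension for a vector function. Am. J. Math. **67**, 83-93 (1945)
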